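\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Limits to rearrangement]{How Much Misspecification Error Can Rearrangement Remove from Quantile Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sorting a crossing quantile curve never increases its $L^p$ distance from the true curve (Chernozhukov, Fern\'andez-Val and Galichon, 2010). This paper determines, up to constants, how far sorting can reduce the error of a misspecified population linear quantile regression. We allow any regressors that include an intercept, and average errors over covariates and quantile indices. The conditional density is assumed to be bounded above, and bounded away from zero over the fitted range of quantiles. If the $L^1$ error before sorting is at least a small number $\eps$, the least possible error after sorting is of order $\eps/\log(1/\eps)$. If the sparsity function also has a given concave modulus of continuity $\omega$, the order is $\eps/(1+\int_\eps^1\omega(r)\,dr/r)$. The $L^1$ gain is therefore at most a constant factor, uniformly over such models, if and only if $\omega$ satisfies Dini's condition. In $L^p$ with $1<p<\infty$ the least possible error is of order $\eps^p$, and in $L^\infty$ it can be arbitrarily small. The examples that attain these orders are explicit, with a number of regressors that grows as $\eps\to0$.
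\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much of the error of a quantile regression can be removed by putting its fitted values in order. Linear quantile regression (Koenker and Bassett, 1978) treats each probability index separately, and the fitted curves can cross (Bassett and Koenker, 1982). When the linear model is misspecified, they can cross even in the population. Chernozhukov, Fern\'andez-Val and Galichon (2010), henceforth CFG, replace the fitted curve $u\mapsto Q(u|x)$ by its increasing rearrangement $Q^*$. Their Proposition 4 gives
\begin{equation}\label{eq:cfg}
\|Q^*-Q_0\|_p\le\|Q-Q_0\|_p,\qquad 1\le p\le\infty,
\end{equation}
where $Q_0$ is the true conditional quantile function. They point out that this holds in the population as well as in samples.

Inequality \eqref{eq:cfg} puts no limit on the improvement. For arbitrary curves there is none, since sorting repairs any measure-preserving shuffle of $Q_0$ perfectly. Moreover, $Q^*$ is nonlinear in the regressors, so lower bounds for linear approximation do not apply to it. One might thus hope that a rearranged series quantile regression can approximate $Q_0$ at a much better rate than the series itself. We show that, under standard bounds on the conditional density, this is impossible in mean absolute error and possible in every $L^p$ norm with $p>1$.

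The closest earlier results bound the gain from the other side. Inequality \eqref{eq:cfg} derives from Lorentz (1953), and Chernozhukov et al.\ (2009) give a minimum gain in terms of the extent of the non-monotonicity. Fakoor et al.\ (2023) show that sorting does not increase the summed check loss. Kim et al.\ (2026) study which other proper losses share this property, and Ding et al.\ (2025) show that sorting can destroy the calibration of online forecasts. A second literature gives limit laws for rearranged estimators, including CFG, Anevski and Foug\`eres (2019), Belloni et al.\ (2019) and, for flat targets, Dette et al.\ (2026). Finally, Angrist et al.\ (2006) describe a misspecified quantile regression, before sorting, as a weighted least squares approximation to $Q_0$. We know of no earlier bound on the largest share of this approximation error that sorting can remove.

We obtain three results. All concern population fits with an intercept, errors averaged over the covariates, and conditional densities that are bounded above and, on the fitted quantile range, below. First, \eqref{eq:cfg} has a converse: the weak $L^1$ norm of $Q-Q_0$ is at most a constant times $\|Q^*-Q_0\|_1$. The constant does not depend on the regressors, their number or their distribution. Second, sorting can divide an $L^1$ error $\eps$ by at most a constant times
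\[
1+\int_\eps^1\frac{\omega(r)}{r}\,dr ,
\]
where $\omega$ is a concave modulus of continuity for the sparsity function $\partial_uQ_0$. For $1<p<\infty$, it can reduce a small $L^p$ error $\eps$ at most to order $\eps^p$. Third, both orders are attained for every $\omega$, by models whose dimension grows as $\eps\to0$.

The lower bounds combine the first-order conditions of quantile regression with a rearrangement inequality of Garsia and Rodemich (1974). The resulting pattern of a weak $L^1$ bound, a logarithmic loss and a Dini threshold is familiar from the theory of conjugate functions. Our logarithmic example borrows from that theory the cancellation that keeps the partial sums of $\sum_k\sin(kr)/k$ bounded (Zygmund, 1959).

Section 2 states the results, Section 3 describes the extremal examples, and Section 4 concludes. The proofs are in the Appendix.

\section{Limits to Rearrangement: Population and Estimation Properties}

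We first fix the class of models. We then give the lower bounds, their attainability and their consequences for estimators.

\subsection{Quantile Regression and Its Rearrangement}
Let $F_0(\cdot|x)$ and $Q_0(\cdot|x)$ be the distribution and quantile functions of $Y$ given $X=x$. Let $\U=[a,b]\subset[0,1]$, with $a<b$, be the range of indices of interest. The regressors form a vector $P(x)\in\mathbb R^d$ that includes an intercept and has $\E|P(X)|<\infty$. For $a<u<b$, let $\beta(u)$ be a measurably chosen minimizer of
\[
\beta\mapsto\E[\rho_u(Y-P(X)^{\mathsf T}\beta)-\rho_u(Y)],\qquad \rho_u(y)=(u-1\{y<0\})y .
\]
The population curve is $Q(u|x)=P(x)^{\mathsf T}\beta(u)$. Its rearrangement $Q^*(\cdot|x)$ is the nondecreasing function on $\U$ that has the same distribution as $Q(\cdot|x)$ under Lebesgue measure $\lambda$. We measure errors by
\[
\|f\|_p=\Big(\E\int_\U|f(u|X)|^p\,du\Big)^{1/p},
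\]
and by the essential supremum when $p=\infty$.

Fix $\kappa>1$ and a concave nondecreasing function $\omega:(0,\infty)\to(0,\kappa]$.

\medskip
\noindent\textbf{Assumption 1.} (Properties of $Q_0$). \textit{For every $x$:}
\begin{enumerate}
\item[(a)] \textit{$F_0(\cdot|x)$ has a density bounded by $\kappa$.}
\item[(b)] \textit{$Q_0(\cdot|x)$ is absolutely continuous on $\U$. A version of its derivative takes values in $[1/\kappa,\kappa]$ and satisfies $|\partial_uQ_0(u|x)-\partial_uQ_0(v|x)|\le\omega(|u-v|)$ for $u\ne v$ in $\U$.}
\end{enumerate}

By a \emph{model} we mean a law of $(Y,X)$ satisfying Assumption 1, together with regressors $P$ of any finite dimension. The choice $\omega\equiv\kappa$ imposes no continuity. When $0<a<b<1$, normal and Cauchy location models satisfy the assumption for suitable $\kappa$ and $\omega$. Nothing is assumed about smoothness in $x$ or about the conditioning of the design.

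The lower bounds use only the first-order conditions for $\beta(u)$, in the form
\begin{equation}\label{eq:foc}
\E\big[F_0(Q(u|X)|X)-u\big]=0,\qquad
\E\big[\{F_0(Q(u|X)|X)-u\}\,Q(v|X)\big]=0
\end{equation}
for all $u,v\in(a,b)$.

\subsection{A Reverse Inequality}
A small example shows what these conditions allow. Let $\psi$ be the continuous function that vanishes outside $[0,1]$ and has slopes $2,-4,2$ on the three thirds of $[0,1]$. The map $u+\psi(u)$ runs from $0$ to $1$, back to $0$, and up to $1$ again at constant speed. Its rearrangement is thus the identity.

Let $\U=[0,1]$ and $P(x)=(1,x)^{\mathsf T}$. Let $X$ take the values $0,\frac18,1$ with probabilities proportional to $1,1,\tau$, where $0<\tau\le1/56$. Put $Q(u|x)=u+x\psi(u)$, and define conditional distributions on $[0,1]$ by
\[
F_0(Q(u|x)|x)-u=
\begin{cases}
7\tau\psi(u),&x=0,\\
-8\tau\psi(u),&x=1/8,\\
\psi(u),&x=1.
\end{cases}
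\]
Assumption 1 holds with $\omega\equiv\kappa=4$. The right side is orthogonal to $1$ and $X$, so $Q$ is the population quantile regression. At $x=1$ the outcome is uniform, the fit is badly wrong, and the rearranged fit is exactly right. At the other two points the fit is already increasing and has an error of order $\tau$. Hence
\[
\|Q-Q_0\|_p\asymp\tau^{1/p},\qquad \|Q^*-Q_0\|_p\asymp\tau .
\]

In this example, crossing with probability of order $\tau$ is accompanied by an error of order $\tau$ that sorting cannot reach. Our first result says that this always happens.

\begin{proposition}[Reverse inequality of weak type]\label{prop:weak}
There is a constant $C$, depending only on $\kappa$, such that in every model
\[
\E\,\lambda\{u\in\U:|Q(u|X)-Q_0(u|X)|>t\}\le\frac Ct\,\|Q^*-Q_0\|_1\qquad\text{for all }t>0 .
\]
\end{proposition}

The idea of the proof is as follows. Suppressing $X$, conditions \eqref{eq:foc} give
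\[
\E\big[\{F_0(Q(v))-F_0(Q(u))-(v-u)\}\{Q(v)-Q(u)\}\big]=0 .
\]
If the fits at $u<v$ cross, both factors are negative, so the product is positive and must be offset elsewhere. We show that, after averaging over nearby pairs $(u,v)$, only error that survives sorting can supply the offset.

\subsection{The Largest Possible Gain}
For $\eps>0$ define
\[
\Omega(\eps)=1+\int_{\min(\eps,1)}^1\frac{\omega(r)}r\,dr .
\]

\begin{proposition}[Lower bounds on the error after rearrangement]\label{prop:lower}
In every model the following hold. (1) If $\eps=\|Q-Q_0\|_1>0$, then
\[
\|Q^*-Q_0\|_1\ge\frac{\eps}{C\,\Omega(\eps)},
\]
where $C$ depends only on $\kappa$. (2) For $1<p<\infty$,
\[
\|Q-Q_0\|_p\le\|Q^*-Q_0\|_p+C_p\|Q^*-Q_0\|_1^{1/p},
\]
where $C_p$ depends only on $\kappa$ and $p$.
\end{proposition}

\begin{proposition}[Attainability]\label{prop:upper}
There are constants $C$ and $\eps_0>0$, depending only on $\kappa,\omega,\U$, with the following properties. (1) For each $\eps\in(0,\eps_0)$ there is a model with
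\[
\|Q-Q_0\|_1\ge\eps,\qquad\|Q^*-Q_0\|_1\le C\eps/\Omega(\eps).
\]
(2) For each $\tau\in(0,\eps_0)$ there is a model with
\[
\|Q-Q_0\|_p\ge\tau^{1/p}/C\ \text{ for all }p\in[1,\infty],\qquad\|Q^*-Q_0\|_\infty\le C\tau .
\]
In both cases the regressors are bounded and the population fitted values are unique.
\end{proposition}

Together, the two propositions determine how far \eqref{eq:cfg} can be from an equality.

\begin{corollary}[Least possible error after rearrangement]\label{cor:rates}
Fix $\kappa,\omega,\U$ and $p$. For all sufficiently small $\eps>0$, the infimum of $\|Q^*-Q_0\|_p$ over models with $\|Q-Q_0\|_p\ge\eps$ is of exact order
\[
\eps/\Omega(\eps)\quad\text{if }p=1,\qquad\qquad\eps^p\quad\text{if }1<p<\infty,
\]
and it is zero if $p=\infty$. In particular, $\|Q-Q_0\|_1\le C\|Q^*-Q_0\|_1$ holds for all models with one constant $C$ if and only if
\begin{equation}\label{eq:dini}
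\int_0^1\frac{\omega(r)}r\,dr<\infty .
\end{equation}
\end{corollary}

For H\"older continuous sparsity functions, sorting thus improves the mean absolute error by at most a constant factor. For a modulus of order $1/\log(1/r)$ the largest factor is of order $\log\log(1/\eps)$. With no continuity it is of order $\log(1/\eps)$.

\medskip
\textbf{Remark 1.} (\emph{The role of averaging}). No such lower bound holds at a single value of $x$, as $x=1$ shows in the example above. The same example explains the contrast between the norms. For $p>1$, the error can be dominated by rare covariate values with severe crossing, and sorting can repair the fit at those values. \qed

\subsection{Consequences for Rearranged Estimators}
Since rearrangement is a contraction, the population bound carries over to estimators.

\begin{corollary}[Limit on the finite sample gain]\label{cor:est}
Suppose that Assumption 1 and \eqref{eq:dini} hold. There is a constant $C$, depending only on $\kappa$ and $\omega$, such that for any measurable estimate $\widehat Q$ and its rearrangement $\widehat Q^*$,
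\[
\max\big\{\|\widehat Q-Q_0\|_1,\ \|\widehat Q-\widehat Q^*\|_1\big\}\le C\big(\|\widehat Q^*-Q_0\|_1+\|\widehat Q-Q\|_1\big).
\]
\end{corollary}

The constant does not depend on $d$, so the corollary applies to series estimators. Whenever the sampling error $\|\widehat Q-Q\|_1$ is negligible relative to the approximation error $\|Q-Q_0\|_1$, the original and rearranged estimators have $L^1$ errors of the same order.

\medskip
\textbf{Remark 2.} (\emph{Crossing as a diagnostic}). CFG treat population crossing as evidence that the original curve is misspecified. Corollary \ref{cor:est} shows that it is also evidence against the corrected curve. Up to a constant factor and sampling error, the average distance by which sorting moves the fit is a lower bound on the error that remains. \qed

\section{Examples}

This section describes the models behind Proposition \ref{prop:upper}. We take $\U=[0,1]$; the Appendix verifies the constructions and rescales them to any $\U$.

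\subsection{Balancing a Family of Crossing Curves}\label{sec:balance}
Let $\varphi_1,\dots,\varphi_K$ be smooth, linearly independent functions on $[0,1]$ that vanish at both ends. Let $\eta_t=\sum_k\mu_k(t)\varphi_k$ be a family with bounded measurable coefficients such that $0<u+\eta_t(u)<1$ for $0<u<1$. Given a finite measure $\Lambda$ on the indices $t$, put
\[
\bar\eta=\int\eta_t\,\Lambda(dt),\qquad\Xi_k=\int\mu_k(t)\,\eta_t\,\Lambda(dt).
\]
Choose positive numbers $\tau,\pi_k,\ell_k$. The covariate takes the following values, with probabilities proportional to the stated weights, and each value carries two functions $q_x$ and $g_x$:
\[
\begin{array}{c|c|c|c}
x&\text{weight}&q_x&g_x\\ \hline
t&\tau\Lambda(dt)&\eta_t&\eta_t\\
(k,\pm)&\pi_k/2&\pm\,\Xi_k/\ell_k&\mp\,\tau\ell_k\varphi_k/\pi_k\\
\circ&1&0&-\tau\bar\eta
\end{array}
\]
We call the values in the first row \emph{crossing} and the others \emph{balancing}. Let $P(x)$ consist of an intercept and the coordinates of $q_x$ in the basis $(\varphi_k)$. At crossing values set $Q_0(\cdot|x)=\id$. At balancing values set
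\[
Q_0(\cdot|x)=(\id+q_x)\circ(\id+g_x)^{-1}.
\]
If the balancing functions are small and regular enough, this is a model whose population quantile regression is $Q(u|x)=u+q_x(u)$ (Lemma \ref{lem:balance}).

\subsection{Crossing at Many Scales}\label{sec:many}
For $h>0$ and $0\le s\le1-h$, let
\[
\psi_{h,s}(u)=h\,\psi((u-s)/h).
\]
The rearrangement of $\id+\psi_{h,s}$ is $\id$. Fix $N$, let $h_j=2^{-j}$, and define
\[
\alpha_1=\omega(h_1),\qquad\alpha_j=\omega(h_j)-\tfrac12\omega(h_{j-1})\quad(2\le j\le N).
\]
The crossing values are the pairs $t=(j,s)$ with $1\le j\le N$ and $0\le s\le1-h_j$. On the $j$th set of pairs we take $\Lambda(dt)=\alpha_jh_j^{-2}\,ds$. To obtain finitely many regressors, we set $\eta_t=\mathcal B\psi_{h_j,s}$, where
\[
\mathcal Bf=\sum_{k=0}^Mf(k/M)\varphi_k,\qquad\varphi_k(u)=\binom Mku^k(1-u)^{M-k},\qquad M=2^{6N},
\]
is the Bernstein operator. Only $\varphi_1,\dots,\varphi_{M-1}$ occur in $\eta_t$.

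The scales together contribute an error of order $\tau\sum_j\alpha_j$, and sorting removes almost all of it. Their effects on the first-order conditions largely do not overlap. As a result, one error of order $\tau$ at the balancing values offsets all $N$ scales. This gives part (1) of Proposition \ref{prop:upper}.

\subsection{Rare Crossing with Smooth Densities}\label{sec:rare}
The three-point example of Section 2 has discontinuous densities. To obtain the same orders for every $\omega$, we average over the position of the crossing and then smooth. Let $\Lambda$ be Lebesgue measure on $s\in[1/4,1/2]$. Extend $\psi_{1/4,s}$ from $[0,1]$ to an odd function of period $2$, and set $\eta_s=\mathcal J\psi_{1/4,s}$.

Here $\mathcal J$ is convolution with a Jackson kernel. This is a nonnegative even trigonometric polynomial of degree at most $M$, with integral one and first absolute moment $O(1/M)$ over $[-1,1]$ (DeVore and Lorentz, 1993, Chapter 7). The basis is $\varphi_k(u)=\sin(k\pi u)$ for $1\le k\le M$. Taking $M$ of order $1/\tau$ gives part (2) of Proposition \ref{prop:upper}.

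\section{Conclusion}

Under the density bounds of Assumption 1, we have found the order of the largest improvement that rearrangement can bring to a population linear quantile regression. In mean absolute error the improvement is at most a logarithmic factor, and at most a constant factor under Dini's condition. In $L^p$ with $1<p<\infty$, a small error can be raised to the power $p$, and no further. The examples for general $\omega$ use a number of regressors that grows polynomially in $1/\eps$. We have not determined the largest $L^1$ gain for a fixed number of regressors when \eqref{eq:dini} fails, nor the best constants.

\appendix
\section{Proofs}

For a function $f$ and an interval $I$, let $f_I$ be the increasing rearrangement on $I$ of the restriction of $f$ to $I$. Rearrangement commutes with nondecreasing transformations and is a contraction in each $L^p(I)$ (Lorentz, 1953). We also have $\int_Iwf\le\int_Iwf_I$ for bounded nondecreasing $w$ (Hardy et al., 1952, Chapter X). We use throughout that $\omega(r)/r$ is nonincreasing, which follows from concavity.

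\subsection{Proof of Propositions \ref{prop:weak} and \ref{prop:lower}}
In this subsection $C$ denotes constants that depend only on $\kappa$. Let $\delta=\|Q^*-Q_0\|_1$, which we may assume finite. We suppress $x$ and define
\[
G=\max\{a,\min(F_0\circ Q,b)\},\qquad g=G-\id,
\]
\[
e=Q_0\circ G-Q_0,\qquad o=Q-Q_0\circ G,\qquad\gamma=\int_\U|G_\U-\id| .
\]
The function $Q_0\circ G$ is $Q$ truncated to the interval $Q_0(\U)$. Thus $|o|$ is the distance from $Q$ to that interval, and sorting $Q$ does not change the distribution of this distance. Together with Assumption 1, this gives
\begin{equation}\label{eq:basic}
\|o\|_p\le\|Q^*-Q_0\|_p,\qquad|Q-Q_0|\le|o|+\kappa|g|,\qquad\E\gamma\le\kappa\delta .
\end{equation}
In particular $Q-Q_0$ is integrable, which justifies the uses of Fubini's theorem below. Since $|F_0\circ Q-G|\le\kappa|o|$, the first condition in \eqref{eq:foc} also gives
\begin{equation}\label{eq:calib}
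|\E g(u)|\le\kappa\,\E|o(u)|.
\end{equation}

For an interval $I=[a',b']\subset\U$ and $h>0$, write $\iint$ for the integral over $\{(u,v)\in I^2:0<v-u<h\}$. Put $z=v-u$ and $\Delta f=f(v)-f(u)$, and define
\[
\En_{I,h}(f)=\iint(\Delta f-z)^2 .
\]
Direct integration shows that
\begin{equation}\label{eq:w}
\iint z\,\Delta f=\int_Iwf,\qquad w(t)=\tfrac12\big\{\min(h,t-a')^2-\min(h,b'-t)^2\big\}.
\end{equation}
The weight $w$ is nondecreasing and $|w|\le h^2/2$.

We first bound $\E\,\En_{I,h}(G)$ in terms of $\delta$. We then show that this quantity controls the crossing at scale $h$.

\begin{lemma}[Garsia and Rodemich, 1974]\label{lem:gr}
If $f$ is bounded and measurable on $I$, and $\Phi$ is continuous, nonnegative and nondecreasing on $[0,\infty)$, then $\iint\Phi(|\Delta f_I|)\le\iint\Phi(|\Delta f|)$.
\end{lemma}

\begin{lemma}[An inequality for each $x$]\label{lem:det}
For every $I$ and $h$,
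\[
\frac{\En_{I,h}(G)}{2\kappa}\le\iint\Delta g\,\Delta(Q_0\circ G)-\int_Iwe+3h^2\omega(h)\int_I|G_I-\id| .
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:det}.}
Step 1. For a nondecreasing Lipschitz function $\phi$ on $\U$, let
\[
T_\phi(f)=\iint(\Delta f-z)\,\Delta(\phi\circ f).
\]
For $s\le t$, apply Lemma \ref{lem:gr} to $1\{G>s\}+1\{G>t\}$ with $\Phi(r)=(r-1)_+$. It shows that the measure of the pairs with $G(u)\wedge G(v)\le s$ and $G(u)\vee G(v)>t$ does not increase when $G$ is replaced by $G_I$. Since
\[
\Delta G\,\Delta(\phi\circ G)=\int_\U\int_\U1\{G(u)\wedge G(v)\le s\wedge t,\ G(u)\vee G(v)>s\vee t\}\,\phi'(t)\,ds\,dt ,
\]
we obtain
\begin{equation}\label{eq:gr}
\iint\Delta G\,\Delta(\phi\circ G)\ge\iint\Delta G_I\,\Delta(\phi\circ G_I).
\end{equation}
By \eqref{eq:w}, also $\iint z\,\Delta(\phi\circ G)\le\iint z\,\Delta(\phi\circ G_I)$. Hence $T_\phi(G)\ge T_\phi(G_I)$.

Apply this with $\phi=Q_0-\id/\kappa$. Then use the identity $2T_\id(f)=\En_{I,h}(f)+\iint(\Delta f)^2-\iint z^2$ and \eqref{eq:gr} with $\phi=\id$. The result is
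\begin{equation}\label{eq:step1}
T_{Q_0}(G)-T_{Q_0}(G_I)\ge\frac{T_\id(G)-T_\id(G_I)}\kappa\ge\frac{\En_{I,h}(G)-\En_{I,h}(G_I)}{2\kappa}.
\end{equation}

Step 2. Let $\sigma(s,t)=\int_0^1Q_0'(s+\theta(t-s))\,d\theta$ be the average slope of $Q_0$ between $s,t\in\U$. With $r=|s-u|+|t-v|$, we claim that
\begin{equation}\label{eq:slope}
|\sigma(s,t)-\sigma(u,v)|\le3r\,\omega(z)/z .
\end{equation}
If $r\ge z/2$, the left side is at most $\omega(r)\le\omega(2r)\le2r\omega(z)/z$. If $r<z/2$, let $R=Q_0-\sigma(u,v)\,\id$. Then $R(u)=R(v)$, and $|R'|\le\omega(3z/2)\le\frac32\omega(z)$ within distance $z/2$ of $[u,v]$. Thus $|R(t)-R(s)|\le\frac32r\omega(z)$. Dividing by $t-s>z/2$ proves \eqref{eq:slope}.

Step 3. With $s=G_I(u)$ and $t=G_I(v)$, the integrand of $T_{Q_0}(G_I)$ equals
\[
\sigma(s,t)(\Delta G_I-z)^2+z\,\Delta(Q_0\circ G_I-Q_0)+z^2\{\sigma(u,v)-\sigma(s,t)\}.
\]
The first term integrates to at least $\En_{I,h}(G_I)/\kappa$. The second integrates to $\int_Iw\,(Q_0\circ G_I-Q_0)\ge\int_Iwe$. By \eqref{eq:slope}, the integral of the third is at most $3h^2\omega(h)\int_I|G_I-\id|$ in absolute value. Adding these bounds to \eqref{eq:step1} proves the lemma. $\square$

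\medskip
The next lemma shows that sorting within any subinterval leaves an error of order at most $\delta$.

\begin{lemma}[Sorting on subintervals]\label{lem:local}
Let $\chi(u)=\E[o(u)-e(u)]$. For every interval $I\subset\U$,
\[
\E\int_I|G_I-\id|\le5\kappa\delta,\qquad\Big|\int_I\chi\Big|\le6\kappa^2\delta .
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:local}.}
For $t\in\U$ let $H(t)=\int_a^t(G-t)_++\int_t^b(t-G)_+$. Then
\[
H(t)=\int_a^tg+\int_\U\{(t-G_\U(u))_+-(t-u)_+\}\,du\le\int_a^tg+\gamma .
\]
So $\E H(t)\le2\kappa\delta$ by \eqref{eq:basic} and \eqref{eq:calib}.

Put $\nu_I(s)=\lambda\{u\in I:G(u)\le s\}-\lambda\{u\in I:u\le s\}$. The area between two quantile functions equals the area between their distribution functions, so $\int_I|G_I-\id|=\int_{\mathbb R}|\nu_I|$. Let $I=[a',b']$.
\begin{itemize}
\item The levels $s<a'$ contribute at most $\int_{a'}^b(a'-G)_+$.
\item The levels $s>b'$ contribute at most $\int_a^{b'}(G-b')_+$.
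\item For $s\in I$ we have $\nu_I(s)=\nu_\U(s)+\lambda\{u<a':G(u)>s\}-\lambda\{u>b':G(u)\le s\}$. These levels contribute at most $\gamma+\int_a^{a'}(G-a')_++\int_{b'}^b(b'-G)_+$.
\end{itemize}
The total is $\gamma+H(a')+H(b')$, which proves the first bound. The second follows from $|\int_Ie|=|\int_I(Q_0\circ G_I-Q_0)|\le\kappa\int_I|G_I-\id|$ and $\|o\|_1\le\delta$. $\square$

\begin{lemma}[Bounds at one scale and across scales]\label{lem:energy}
Let $\bar h=(b-a)/8$ and $I_h=[a+h,b-h]$. Then
\begin{align}
\E\,\En_{\U,h}(G)&\le Ch^2\delta&&(h>0),\label{eq:one}\\
\int_{h_0}^{\bar h}\E\,\En_{I_h,h}(G)\,\frac{dh}{h^3}&\le C\,\Omega(h_0)\,\delta&&(0<h_0\le\bar h).\label{eq:all}
\end{align}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:energy}.}
The increments of $Q$, $F_0\circ Q$, $G$ and $Q_0\circ G$ never have opposite signs, and truncation reduces their size. Hence $\Delta(F_0\circ Q)\,\Delta Q\ge\Delta G\,\Delta(Q_0\circ G)$. By \eqref{eq:foc},
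\[
0=\E[\{\Delta(F_0\circ Q)-z\}\Delta Q]\ge\E[\Delta g\,\Delta(Q_0\circ G)-z\,\Delta o].
\]
Integrating over pairs and applying \eqref{eq:w} and Lemmas \ref{lem:det} and \ref{lem:local}, we get
\begin{equation}\label{eq:master}
\E\,\En_{I,h}(G)\le Ch^2\omega(h)\delta+2\kappa\int_Iw\chi .
\end{equation}
Now $w=\int_0^{h^2/2}(1\{w>r\}-1\{w<-r\})\,dr$, and these level sets are intervals. Lemma \ref{lem:local} therefore gives $|\int_Iw\chi|\le Ch^2\delta$. Since $\omega\le\kappa$, this proves \eqref{eq:one}.

For $I=I_h$ and $h\le\bar h$, the formula for $w$ gives
\[
\frac1{h^3}\int_{I_h}w\chi=\int_1^2\frac{2-\theta}2\,\{\chi(b-\theta h)-\chi(a+\theta h)\}\,\theta\,d\theta .
\]
For fixed $\theta$, each of $\int_{h_0}^{\bar h}\chi(b-\theta h)\theta\,dh$ and $\int_{h_0}^{\bar h}\chi(a+\theta h)\theta\,dh$ is an integral of $\chi$ over a subinterval of $\U$. The last term in \eqref{eq:master} thus contributes at most $C\delta$ to the left side of \eqref{eq:all}. The other term contributes at most $C\delta\int_{h_0}^1\omega(h)\,dh/h$. $\square$

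\medskip
For a measurable set $A$, define its weighted count of local inversions by
\[
V_{I,h}(A)=\iint z\,1\{u\notin A,\ v\in A\}.
\]
Let $A_s=\{u\in\U:G(u)\le s\}$. Since $(\Delta G-z)^2\ge4z(-\Delta G)_+$, we have
\begin{equation}\label{eq:inv}
\int_{\mathbb R}V_{I,h}(A_s)\,ds=\iint z\,(-\Delta G)_+\le\tfrac14\En_{I,h}(G).
\end{equation}

\begin{lemma}[Distant inversions force local ones]\label{lem:block}
Let $t\in I=[a',b']$ and suppose that $\lambda([a',t]\setminus A)\ge h$. Then
\[
V_{I,h}(A)\ge\frac{h^2}{256}\min\big\{h,\ \lambda(A\cap[t+2h,b'])\big\}.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:block}.}
Replace $A$ by $(-\infty,a')\cup(A\cap I)$ and $I$ by $\mathbb R$. This creates no new pair $u<v$ with $u\notin A$ and $v\in A$. Let $l=h/4$. For $k\in\mathbb Z$, let $f_k$ be the fraction of the block $[t+(k-1)l,t+kl)$ that lies in $A$. Points in blocks two or three places apart are at a distance between $l$ and $h$. Hence $V_{I,h}(A)\ge l^3S$, where
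\[
S=\sum_k(1-f_k)(f_{k+2}+f_{k+3}).
\]
Call block $k$ light if $f_k\le1/2$, and heavy otherwise. There are three cases.
\begin{itemize}
\item A light block is followed, two or three places later, by a heavy one. Then $S\ge1/4$.
\item This never happens, and some block $k\le2$ is light. Then all blocks $k\ge4$ are light, so $S\ge\frac12\sum_{k\ge6}f_k\ge\lambda(A\cap[t+2h,b'])/(2l)$.
\item All blocks $k\le2$ are heavy. Then $S\ge\frac12\sum_{k\le0}(1-f_k)\ge2$.
\end{itemize}
Each case gives the stated bound. $\square$

\medskip
\textbf{Proof of Proposition \ref{prop:weak}.}
Fix $h>0$, write $\nu=\nu_\U$, and let
\[
B_s=\{u\in\U:s-h<G(u)\le s,\ g(u)\le-5h\}\subset A_s\cap[s+4h,b].
\]
If $B_s$ is nonempty, then $a\le s\le b-4h$. If also $|\nu(s)|\le h$, then $\lambda([a,s+2h]\setminus A_s)\ge h$, and Lemma \ref{lem:block} applies with $t=s+2h$. So for every $s$,
\[
\min\{h,\lambda(B_s)\}\le256h^{-2}V_{\U,h}(A_s)+|\nu(s)| .
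\]
Moreover $\lambda(B_s)\le\lambda(A_s)-\lambda(A_{s-h})\le h+|\nu(s)|+|\nu(s-h)|$. Combining the two bounds,
\[
\lambda(B_s)\le256h^{-2}V_{\U,h}(A_s)+2|\nu(s)|+|\nu(s-h)| .
\]
Integrate over $s$, and use \eqref{eq:inv} and $\int|\nu|=\gamma$, to obtain
\[
h\,\lambda\{g\le-5h\}\le64h^{-2}\En_{\U,h}(G)+3\gamma .
\]
Replacing $G(u)$ by $a+b-G(a+b-u)$ leaves the right side unchanged and gives the same bound for $\{g\ge5h\}$. By \eqref{eq:basic} and \eqref{eq:one},
\begin{equation}\label{eq:weakg}
\E\,\lambda\{|g|>t\}\le C\delta/t\qquad(t>0).
\end{equation}
The proposition follows from $|Q-Q_0|\le|o|+\kappa|g|$ and Markov's inequality for $o$. $\square$

\medskip
\textbf{Proof of Proposition \ref{prop:lower}.}

\textbf{Part 1.} For $s\in\U$ let $t=a+\lambda(A_s)$, and put
\[
m(s)=\lambda([a,t]\setminus A_s)=\lambda(A_s\cap[t,b]).
\]
Then $m(s)\le4\bar h$ and $\int_\U|G-G_\U|=2\int_\U m(s)\,ds$. If $0<h\le m(s)/4$, then $t\in I_h$, and both $[a+h,t]\setminus A_s$ and $A_s\cap[t+2h,b-h]$ have measure at least $h$. Lemma \ref{lem:block} then gives $V_{I_h,h}(A_s)\ge h^3/256$. Hence for every $h_0>0$,
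\[
m(s)\le4h_0+1024\int_{h_0}^{\bar h}V_{I_h,h}(A_s)\,\frac{dh}{h^3},
\]
where the integral is read as zero if $h_0>\bar h$. By \eqref{eq:inv} and \eqref{eq:all},
\[
\|G-G_\U\|_1\le8h_0+C\,\Omega(h_0)\delta .
\]
By \eqref{eq:basic}, $\eps\le\delta+\kappa^2\delta+\kappa\|G-G_\U\|_1$. Taking $h_0=\eps/(16\kappa)$ yields $\eps\le C\,\Omega(h_0)\delta$. Finally, $\Omega(h_0)\le\Omega(\eps)+\kappa\log(16\kappa)\le C\,\Omega(\eps)$.

\textbf{Part 2.} Since $|g|\le1$, \eqref{eq:weakg} gives $\|g\|_p^p\le C\delta\int_0^1pt^{p-2}\,dt=C\delta p/(p-1)$. The claim now follows from \eqref{eq:basic}. $\square$

\subsection{Proof of Proposition \ref{prop:upper}}
From here on, constants may depend on $\kappa,\omega$ and $\U$. Let
\[
\theta_0=\min\{(1-1/\kappa)/4,\ (b-a)/16\}.
\]
Call a differentiable function $f$ on $[0,1]$ \emph{small} if $|f'|\le\theta_0$ and $|f'(u)-f'(v)|\le\theta_0\,\omega(|u-v|)$ for $u\ne v$. Because $\omega(r)\ge r\omega(1)$ for $r\le1$, a function is small whenever $|f'|$ and $|f''|$ are below a suitable positive constant.

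\begin{lemma}[Balancing]\label{lem:balance}
In the construction of Section \ref{sec:balance}, suppose that $q_x$ and $g_x$ are small at every balancing value. Then:
\begin{enumerate}
\item Assumption 1 holds on $[0,1]$, and the unique population fit is $Q=\id+q_x$.
\item At balancing values, $Q^*=Q$ and $|Q-Q_0|\le2|g_x|$.
\item There is a model on $\U$, with bounded regressors and a unique fit, whose $L^p$ errors before and after sorting are $(b-a)^{1+1/p}$ times those of this model.
\end{enumerate}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:balance}.}
At a balancing value, $\id+q_x$ and $\id+g_x$ are increasing bijections of $[0,1]$, and
\[
Q_0'=\frac{1+q_x'}{1+g_x'}\circ(\id+g_x)^{-1}.
\]
This derivative is within $4\theta_0$ of one and has modulus at most $16\theta_0\omega\le(b-a)\omega$. So Assumption 1 holds.

At every $x$ we have $F_0(u+q_x(u)|x)-u=g_x(u)$. The table shows that, up to the normalizing constant,
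\[
\E g_X(u)=\tau\bar\eta(u)-\tau\bar\eta(u)=0,
\]
\[
\E[g_X(u)q_X(v)]=\tau\int\eta_t(u)\eta_t(v)\,\Lambda(dt)-\tau\sum_k\varphi_k(u)\Xi_k(v)=0 .
\]
The $\varphi_k$ are linearly independent, so $\E[g_X(u)P(X)]=0$. Thus $\beta(u)=(u,\varphi_1(u),\dots,\varphi_K(u))^{\mathsf T}$ solves the first-order conditions of a convex problem and is a minimizer. For $0<u<1$ the fitted values lie in $(0,1)$, where each conditional expected loss is strictly convex. They are therefore almost surely unique. This proves (1).

Claim (2) follows because $Q$ is increasing and $Q-Q_0=Q_0\circ(\id+g_x)-Q_0$.

For (3), replace $Q_0(u|x)$ by $a+(b-a)Q_0\big(\frac{u-a}{b-a}\big|x\big)$ on $\U$, and by $u$ off $\U$. Transform $Q$ in the same way on $\U$, and keep the regressors. The first-order conditions are multiplied by $b-a$, and the range of slopes on $\U$ is unchanged. The modulus becomes at most $(b-a)\,\omega(r/(b-a))\le\omega(r)$. $\square$

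\medskip
It remains to choose $\tau,\pi_k,\ell_k$ and to compute the errors on $[0,1]$.

\medskip
\textbf{Part 1.} We use the family of Section \ref{sec:many} and write $\psi_t=\psi_{h_j,s}$. Concavity of $\omega$ and telescoping give
\begin{equation}\label{eq:alpha}
0\le\alpha_j\le\omega(h_j),\qquad\sum_{j\le J}\frac{\alpha_j}{h_j}=\frac{\omega(h_J)}{h_J},\qquad S_N:=\sum_{j\le N}\alpha_j\ge\frac12\sum_{j\le N}\omega(h_j).
\end{equation}
The total mass of $\Lambda$ is at most $2\kappa4^N$.

Step 1. Fix $0<u<1$, and let $L(u)=\log_2(1/\min(u,1-u))\ge1$. Define
\[
\bar\psi(u)=\int\psi_t(u)\,\Lambda(dt),\qquad\Gamma_u(v)=\int\psi_t(u)\psi_t(v)\,\Lambda(dt).
\]
We claim that, with $C$ independent of $N$,
\begin{equation}\label{eq:kernel}
|\bar\psi(u)|+|\Gamma_u'(v)|\le CL(u),\qquad|\Gamma_u'(v)-\Gamma_u'(v')|\le CL(u)\,\omega(|v-v'|).
\end{equation}
The substitution $y=(u-s)/h_j$ gives
\[
\bar\psi(u)=\sum_j\alpha_j\int_{D_j}\psi,\qquad\Gamma_u'=\sum_j\alpha_j\xi_j,\qquad\xi_j(v)=\int_{D_j}\psi(y)\,\psi'\Big(y+\frac{v-u}{h_j}\Big)dy,
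\]
where $D_j=[0,1]\cap[1-(1-u)/h_j,\,u/h_j]$. Each $\xi_j$ is bounded by $C$ and vanishes for $|v-u|\ge h_j$. It has Lipschitz constant at most $C/h_j$, because $\psi'$ has bounded variation.

For all but at most $L(u)$ indices $j$ we have $D_j=[0,1]$. For those $j$,
\[
\int_{D_j}\psi=0\qquad\text{and}\qquad\xi_j(u)=\int_0^1\psi\psi'=0 .
\]
The first equality bounds $\bar\psi$. The second is the cancellation that separates the scales. It gives $|\xi_j(v)|\le C(|v-u|/h_j)\,1\{h_j>|v-u|\}$, and summing this geometric series yields
\[
\sum_{j\le N}|\xi_j(v)|\le CL(u).
\]
This bounds $\Gamma_u'$.

Now let $r=|v-v'|>0$. By \eqref{eq:alpha}, the scales with $h_j\ge r$ contribute at most $Cr\sum_{h_j\ge r}\alpha_j/h_j\le C\omega(r)$ to $|\Gamma_u'(v)-\Gamma_u'(v')|$. The remaining scales have $\alpha_j\le\omega(r)$, so they contribute at most $CL(u)\omega(r)$. This proves \eqref{eq:kernel}.

Step 2. We have $(\mathcal Bf)'(u)=\E f'((Z_u+W)/M)$, where $Z_u$ is binomial$(M-1,u)$ and $W$ is an independent uniform variable on $[0,1]$. Couple the $Z_u$ monotonically in $u$ and apply Jensen's inequality, with $\omega(0)=0$. This shows that $\mathcal B$ preserves bounds on $|f'|$ and moduli of $f'$ that are multiples of $\omega$. Since $\Xi_k=\mathcal B\Gamma_{k/M}$, \eqref{eq:kernel} shows that $\Xi_k/\ell_k$ is small if we take $\ell_k=C_1L(k/M)$ with $C_1$ large.

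Take $\pi_k=1/M$. The first two derivatives of $\mathcal Bf$ are at most $4M^2\max_k|f(k/M)|$ in absolute value, and $L(k/M)\le M$. Hence $\tau\ell_k\varphi_k/\pi_k$ and $\tau\bar\eta=\tau\mathcal B\bar\psi$ are small whenever
\begin{equation}\label{eq:tau}
\tau\le c_1M^{-4}=c_12^{-24N},
\end{equation}
for a suitable constant $c_1>0$. Decreasing $c_1$ if necessary, the total weight in the table then lies in $[1,3]$. Also, $\id+\eta_t=\mathcal B(\id+\psi_t)$ maps $(0,1)$ into $(0,1)$. Lemma \ref{lem:balance} therefore applies.

Step 3. Since $\psi_t$ has Lipschitz constant $4$, we have $|\eta_t-\psi_t|\le2/\sqrt M=2\cdot8^{-N}$. Also $\int_0^1|\psi_t|=h_j^2/3$, and $S_N\ge\omega(1/2)$. Hence, for large $N$,
\[
\|Q-Q_0\|_1\ge\frac\tau3\Big(\frac{S_N}6-4\kappa2^{-N}\Big)\ge\frac{\tau S_N}{36}.
\]
At crossing values, the contraction property gives $|Q^*-Q_0|\le2\cdot8^{-N}$. For the balancing values we use Lemma \ref{lem:balance}(2), $\int_0^1\varphi_k=1/(M+1)$ and $\sum_{k=1}^{M-1}L(k/M)\le CM$. Together these give
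\[
\|Q^*-Q_0\|_1\le4\kappa2^{-N}\tau+\frac{2\tau}{M+1}\sum_{k=1}^{M-1}\big\{\ell_k+|\bar\psi(k/M)|\big\}\le C\tau .
\]

Given a small $\eps$, take $N=\lfloor\log_2(1/\eps)/25\rfloor$ and $\tau=36\eps/\{(b-a)^2S_N\}$. Then $\tau\le C2^{-25N}$, so \eqref{eq:tau} holds. Monotonicity of $\omega$ and \eqref{eq:alpha} give
\[
\Omega(\eps)\le1+\sum_{j=0}^{50N}\omega(2^{-j})\le CS_N .
\]
The model rescaled to $\U$ thus has the two required properties.

\medskip
\textbf{Part 2.} We use the family of Section \ref{sec:rare} and write $\psi_s$ for the periodic extension of $\psi_{1/4,s}$. The moment bound on the Jackson kernel gives $|\eta_s-\psi_s|\le C/M$. Since $\psi_s$ vanishes within distance $1/4$ of $0$ and of $1$, the same bound gives $|\eta_s'|\le C/M$ on $[0,1/8]\cup[7/8,1]$. On $[1/8,7/8]$, the map $\id+\psi_s$ takes values in $[1/8,7/8]$. So for large $M$ we have $0<u+\eta_s(u)<1$ on $(0,1)$.

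As $\psi_s'$ has bounded variation, the sine coefficients of $\eta_s$ satisfy $|\mu_k(s)|\le Ck^{-2}$. For the same reason, the convolution $\int_{1/4}^{1/2}f(s)\psi_s\,ds$ has first and second derivatives bounded by $C\sup|f|$, the second almost everywhere. The operator $\mathcal J$ preserves these bounds. Hence
\[
|\Xi_k'|+|\Xi_k''|\le Ck^{-2},\qquad|\bar\eta'|+|\bar\eta''|\le C .
\]

Take $\ell_k=C_1k^{-2}$ with $C_1$ large, so that $\Xi_k/\ell_k$ is small, and take $\pi_k=k^{-2}+M^{-1}$. The function $\tau\ell_k\varphi_k/\pi_k$ is then bounded by $C\tau$, and its first two derivatives are bounded by $C\tau M$. Let $M=\lfloor c_2/\tau\rfloor$ with $c_2$ a small constant. For small $\tau$, Lemma \ref{lem:balance} applies and the total weight lies in $[1,4]$.

At balancing values $|Q^*-Q_0|\le C\tau$. At crossing values $|Q^*-Q_0|\le C/M\le C\tau$, by contraction. On the other hand, the crossing values have probability at least $\tau/16$. At each of them $|\psi_s|\ge1/12$ on a subset of $[0,1]$ of length $1/8$, and there $|Q-Q_0|\ge1/24$ for large $M$. Thus $\|Q-Q_0\|_p\ge\tau^{1/p}/C$ for all $p\in[1,\infty]$. Rescaling to $\U$ completes the proof. $\square$

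\subsection{Proof of Corollaries \ref{cor:rates} and \ref{cor:est}}
The lower bounds in Corollary \ref{cor:rates} follow from Proposition \ref{prop:lower}, because $\eps/\Omega(\eps)$ is increasing and $\|\cdot\|_1\le\|\cdot\|_p$. The upper bound for $p=1$ is Proposition \ref{prop:upper}(1). For $1<p<\infty$, apply Proposition \ref{prop:upper}(2) with $\tau=(C\eps)^p$. For $p=\infty$, let $\tau\to0$ there. The last assertion holds because $\Omega$ is bounded exactly when \eqref{eq:dini} holds.

For Corollary \ref{cor:est}, let $r=\|\widehat Q-Q\|_1$. By contraction $\|\widehat Q^*-Q^*\|_1\le r$, so Proposition \ref{prop:lower}(1) and \eqref{eq:dini} give
\[
\|\widehat Q-Q_0\|_1\le r+C\|Q^*-Q_0\|_1\le r+C\big(\|\widehat Q^*-Q_0\|_1+r\big).
\]
The bound on $\|\widehat Q-\widehat Q^*\|_1$ follows by the triangle inequality. $\square$

\end{document}
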